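# Every Linear Utility Scale Has a Decidable Multi-Agent Temporal Deontic STIT Logic over Relational Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what temporal deontic STIT logic can say about the scale on which utilities are measured. We consider the dominance ought on relational frames with at least two agents, where utilities are constant along histories and come from a linear order. From any formula we compute finitely many *test orders* such that the formula is satisfiable over a scale exactly when one of them embeds into that scale. Conversely, each test order is captured by a formula. This classifies the logics of all classes of scales: there are countably infinitely many, and each is decidable. For instance, two distinct ordinal scales have the same logic exactly when both are at least $\omega^\omega$.

## 1 Introduction

A utilitarian account of obligation needs a scale on which outcomes are measured. One may grade outcomes as good or bad, count rewards, count penalties, or rank several criteria lexicographically. In STIT logic, Horty's dominance ought [8] derives an agent's obligations from such a valuation of histories. Its atemporal logic was axiomatized and shown decidable by Murakami [14] (see also [12]), and for that logic two values suffice.

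With time, the scale begins to matter. Van Berkel and Lyon [3] combined Murakami's logic with Lorini's temporal STIT logic [11], and proved completeness for natural-number utilities assigned to individual worlds. They also observed that two-valued utilities assigned to whole histories obstruct later contrary-to-duty (CTD) reasoning, a limitation studied further in [2]. Their observation suggests a general question: *which scales can the temporal language tell apart, and which logics arise as the scale varies?*

We answer this question for the relational frames of [3], with at least two agents and linearly ordered utilities on histories (Sec. 2). First, we characterize satisfiability over an arbitrary scale by two nested fixed points on its intervals (Sec. 3). Second, we translate these fixed points into monadic second-order logic, and use the translation to compute a finite basis for the scales over which a formula is satisfiable (Sec. 4). Last, we determine exactly when the logic of one class of scales is included in that of another, and show that all these logics are decidable (Sec. 5). No effectiveness assumption is made on the scales or on the class.

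Several ideas come from elsewhere. Using well-quasi-orders to treat a whole family of logics goes back to Fine [6]. Beckmann, Goldstern and Preining [1] extended Laver's theorem [10] to count the Gödel logics of all sets of truth values. Carapelle, Kartzow and Lohrey [4] decide branching-time logic with order constraints over $\mathbb Z$ by defining, on the tree, the existence of a homomorphism into that fixed domain. Our scale varies, so we define satisfiability on the scale itself. We also use the mosaic method [13] and a random construction in the style of [7].

## 2 The Temporal Deontic STIT Logic of a Scale

In this section we recall the language and frames of [3] and let the utility scale vary. Throughout, $Ag=\{1,\dots,n\}$ with $n\ge 2$. A *scale* is a non-empty linear order. We write $L\hookrightarrow L'$ if $L$ embeds into $L'$, and call $L$ *scattered* if $\mathbb Q\not\hookrightarrow L$. An *interval* is a non-empty convex subset. For $X,Y\subseteq L$, we write $X\le Y$ if $x\le y$ for all $x\in X$ and $y\in Y$, and similarly $X<Y$.

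**Definition 1 (The Language).** With $p$ a propositional variable and $i\in Ag$, formulae are given by
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi .$$
The duals of $\Box$ and $\mathsf G$ are $\Diamond$ and $\mathsf F$.

**Definition 2 ($L$-Models).** A *frame* consists of a non-empty set $W$, equivalence relations $R_\Box,R_{[i]},R_{[Ag]}$, and a transitive serial relation $R_{\mathsf G}$ ("earlier than") with converse $R_{\mathsf H}$, such that:

- **(C1)** $R_{[i]}\subseteq R_\Box$.
- **(C2)** If $w_1,\dots,w_n$ are $R_\Box$-equivalent, then $\bigcap_iR_{[i]}(w_i)\ne\emptyset$.
- **(C3)** $R_{[Ag]}\subseteq\bigcap_iR_{[i]}$.
- **(T4), (T5)** $R_{\mathsf G}$ linearly orders each set $R_{\mathsf G}(w)$ and each set $R_{\mathsf H}(w)$.
- **(T6)** If $wR_{\mathsf G}vR_\Box v'$, then $wR_{[Ag]}w'R_{\mathsf G}v'$ for some $w'$.
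- **(T7)** $R_\Box\cap R_{\mathsf G}=\emptyset$.

A *history* is a class of the equivalence relation $R_{\mathsf G}\cup{=}\cup R_{\mathsf H}$. An *$L$-model* is a frame with a valuation and a function $u:W\to L$ that is constant on each history.

The classes of $R_\Box$ are *moments*, and those of $R_{[i]}$ are *choices* of $i$. At a given moment, a *state* for $i$ is an intersection of one choice of each other agent. Sets of worlds are compared through their images under $u$. For choices $K,K'$ of $i$ at one moment, put
$$K\preceq K'\iff K\cap S\le K'\cap S\text{ for every state }S\text{ for }i .$$
By (C2) this relation is transitive, but it need not be reflexive. We write $K\prec K'$ if $K\preceq K'$ and $K'\not\preceq K$. If there is no such $K'$, then $K$ is *undominated*.

**Definition 3 (Semantics).** The operators $\Box,[i],[Ag],\mathsf G,\mathsf H$ are the boxes of their relations. Let $\|\psi\|$ be the set of worlds satisfying $\psi$. Then $\otimes_i\psi$ holds at $w$ iff, for every choice $K\not\subseteq\|\psi\|$ of $i$ at the moment of $w$, there is a choice $K'\succ K$ such that $K'\subseteq\|\psi\|$ and $K''\subseteq\|\psi\|$ for all $K''\succeq K'$.

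A formula is *$L$-satisfiable* if it holds somewhere in an $L$-model. For a class $\mathcal K$ of scales, $\mathrm{Log}(\mathcal K)$ is the set of formulae true throughout all $L$-models with $L\in\mathcal K$.

When there are finitely many choices, every dominated choice lies below an undominated one. The clause for $\otimes_i\psi$ then says that all undominated choices are included in $\|\psi\|$.

**Lemma 1 (counterparts).** *Let $vR_\Box v'$. Each $w$ earlier than $v$ has exactly one $R_\Box$-equivalent world $w'$ earlier than $v'$, called its counterpart. Moreover $wR_{[Ag]}w'$, and $w\mapsto w'$ is an order isomorphism between the two pasts.*

*Proof.* Existence and $wR_{[Ag]}w'$ follow from (T6), and uniqueness from (T5) and (T7). If $w_1R_{\mathsf G}w_2R_{\mathsf G}v$, then $w_1$ has a counterpart earlier than $w_2'$, which is $w_1'$ by uniqueness. Exchanging $v$ and $v'$ gives the inverse map. ∎

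Let $\mathrm{rng}(w)=u[R_\Box(w)]$, and let $\mathrm{val}(w)$ be its convex hull. Let $\mathrm{fut}(w)$ be the convex hull of $\bigcup\{\mathrm{rng}(v)\mid wR_{\mathsf G}v\}$. By (T6), whenever $wR_{\mathsf G}v$ we have
$$u(w)\in\mathrm{val}(v)\subseteq\mathrm{fut}(w)\subseteq\mathrm{hull}\big(u[R_{[Ag]}(w)]\big)\subseteq\mathrm{val}(w).\tag{1}$$

**Lemma 2 (change of scale).** *An $L$-satisfiable formula is satisfiable over every scale into which $L$ embeds, and over some countable suborder of $L$.*

*Proof.* Dominance is unaffected by an embedding of scales. For the second claim, view an $L$-model as a two-sorted structure. Definitions 2 and 3 are first-order, so we may pass to a countable elementary substructure. ∎

The following orders are the ones that the language will turn out to detect.

**Definition 4 (Test Orders).** *Terms* are the scales generated by
$$t::=1\mid t+t\mid t\cdot\omega\mid t\cdot\omega^*,$$
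where $t\cdot\omega=t+t+\cdots$ and $t\cdot\omega^*=\cdots+t+t$. A *test order* is a term or $\mathbb Q$.

## 3 Soundness and Completeness of Mosaics

In this section we reduce $L$-satisfiability to a condition on the intervals of $L$. The proofs are in App. A.

Fix a formula $\phi$ with set of subformulae $\Sigma$. A *type* is a subset of $\Sigma$ respecting the truth tables of the negations and conjunctions in $\Sigma$. The type $\mathrm{tp}(w)$ of a world is the set of members of $\Sigma$ true at it. We begin with finite descriptions of moments.

**Definition 5 (Tables).** A *table* $\sigma$ consists of:

- finite non-empty sets $C_i$ with binary relations $\preceq_i$, for $i\in Ag$;
- a finite set $Z$ of *slots*, with a surjection $(c_1,\dots,c_n):Z\to\prod_iC_i$;
- an equivalence relation $\approx$ on $Z$ such that $z\approx z'$ implies $c_i(z)=c_i(z')$ for all $i$;
- a type $\mathrm{tp}(z)$ for each slot.

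Call $x\in C_i$ *undominated* if $x\preceq_ix'$ always implies $x'\preceq_ix$. We require that a formula $\Box\psi$, $[i]\psi$, $[Ag]\psi$ or $\otimes_i\psi$ of $\Sigma$ belongs to $\mathrm{tp}(z)$ iff $\psi\in\mathrm{tp}(z')$ for, respectively, all $z'$, all $z'$ with $c_i(z')=c_i(z)$, all $z'\approx z$, or all $z'$ with $c_i(z')$ undominated. We put $A_z=\{\mathrm{tp}(z')\mid z'\approx z\}$.

**Definition 6 (Placements).** Slots $z,z'$, possibly equal, are *$i$-aligned* if $c_j(z)=c_j(z')$ for all $j\neq i$. A *placement* of $\sigma$ in an interval $I$ is a family of intervals $J_z\subseteq I$ such that $J_z\le J_{z'}$ whenever $z,z'$ are $i$-aligned and $c_i(z)\preceq_ic_i(z')$.

An *exact placement* also has points $v_z\in J_z$ that witness all failures of dominance: whenever $x\not\preceq_ix'$ (possibly with $x=x'$), there are $i$-aligned slots with $c_i(z)=x$, $c_i(z')=x'$ and $v_z>v_{z'}$.

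**Lemma 3 (finite tables).** *From $\phi$ and $n$ one can compute a number $N$ with the following property. For every world $w$ of every $L$-model, there are a table with at most $N$ slots and a map $g:Z\to R_\Box(w)$, with $w$ in its range, such that:*

1. *$\mathrm{tp}(z)=\mathrm{tp}(g(z))$, and $A_z$ is the set of types in $R_{[Ag]}(g(z))$;*
2. *$J_z=\mathrm{fut}(g(z))$ and $v_z=u(g(z))$ form an exact placement in $\mathrm{val}(w)$.*

From now on, $\sigma$ ranges over the finitely many tables with at most $N$ slots, up to isomorphism. We next describe stretches of time between moments.

**Definition 7 (Mosaics).** A *link* is a pair $(\alpha,\beta)$, where $\alpha$ is a type or $-\infty$ and $\beta$ is a type or $+\infty$. If both are types, we require that $\mathsf G\psi\in\alpha$ implies $\psi,\mathsf G\psi\in\beta$, and that $\mathsf H\psi\in\beta$ implies $\psi,\mathsf H\psi\in\alpha$. The *defects* of the link are the following sets of types:

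- **(D1)** $\{\mu\mid\psi\notin\mu\}$, if $\alpha$ is a type, $\mathsf G\psi\in\Sigma\setminus\alpha$, and either $\beta=+\infty$ or $\psi,\mathsf G\psi\in\beta$.
- **(D2)** $\{\mu\mid\psi\notin\mu\}$, if $\beta$ is a type, $\mathsf H\psi\in\Sigma\setminus\beta$, and either $\alpha=-\infty$ or $\psi,\mathsf H\psi\in\alpha$.
- **(D3)** The set of all types, if $\beta=+\infty$.
- **(D4)** $\{\mu\mid\phi\in\mu\}$, if $(\alpha,\beta)=(-\infty,+\infty)$.

A *mosaic* is a pair $m=(A,\rho)$, where $A$ is a set of types or $\{-\infty\}$, and $\rho$ is a set of links with first components in $A$. We write
$$m_0=(\{-\infty\},\{(-\infty,+\infty)\}),\qquad m_z=(A_z,\{(\mathrm{tp}(z),+\infty)\}).$$

A *nest* is a pair $(I,I')$ of intervals with $I'\subseteq I$. It records the utilities available at the beginning and at the end of a stretch of time.

**Definition 8 (The Two Operators).** Let $U=(U_m)_m$ and $X=(X_\sigma)_\sigma$ be families of sets of intervals, and let $E=(E_m)_m$ be a family of sets of nests.

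For $m=(A,\rho)$, a nest $(I,I')$ belongs to $\Phi_{U,X}(E)_m$ iff, for every $\ell\in\rho$ and every defect $D$ of $\ell$, there are a table $\sigma$, a slot $z^*$, mosaics $m_1=(A,\rho_1)$ and $m_2=(A_{z^*},\rho_2)$, an interval $I_1$, and a placement $(J_z)$ of $\sigma$ in $I_1$, such that:

- **(M1)** For each $(\alpha,\beta)\in\rho$ there is a type $\mu$ with $(\alpha,\mu)\in\rho_1$ and $(\mu,\beta)\in\rho_2$. For $\ell$, it can be chosen in $D$.
- **(M2)** Each $\mathrm{tp}(z)$ is the second component of a link in $\rho_1$.
- **(M3)** $(I,I_1)\in E_{m_1}$ and $(J_{z^*},I')\in E_{m_2}$.
- **(M4)** $J_z\in U_{m_z}$ for all $z$, and $I_1\in X_\sigma$.

Let $E(U,X)$ be the greatest fixed point of $\Phi_{U,X}$. Define $\Psi(U,X)=(U',X')$ by:

- $J\in U'_m$ iff $(J,\{v\})\in E(U,X)_m$ for some $v\in J$;
- $I\in X'_\sigma$ iff $\sigma$ has an exact placement in $I$ with $(J_z,\{v_z\})\in E(U,X)_{m_z}$ for all $z$.

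Both operators are monotone. Let $(U^\circ,X^\circ)$ be the greatest fixed point of $\Psi$, and let $E^\circ=E(U^\circ,X^\circ)$.

Note that (M4) involves two unrelated placements. One accommodates the histories already under construction, and the other, supplied by $X_\sigma$, witnesses the failures of dominance. This separation makes the argument of Sec. 4 possible. The completeness proof recombines the two placements with the help of a second agent.

**Theorem 1 (soundness and completeness).** *For every scale $L$, the formula $\phi$ is $L$-satisfiable iff $L\in U^\circ_{m_0}$. In that case, $\phi$ has an $L$-model in which each agent has at most $3N$ choices at each moment.*

## 4 Transformation to Monadic Sentences

We now express the condition of Theorem 1 in monadic second-order logic (MSO) over the scale. We use four classical results.

- *Hausdorff* (see [16, Ch. 5]). The countable scattered scales are those generated from $1$ by finite sums, $\omega$-sums and $\omega^*$-sums.
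- *Laver* [10]. In every infinite sequence $L_0,L_1,\dots$ of countable scales there are $j<k$ with $L_j\hookrightarrow L_k$.
- *Rabin* [15]. The MSO theory of the class of countable scales is decidable.
- *Shelah* [17]. Agreement on MSO sentences of quantifier depth at most $k$, written $\equiv_k$, has finitely many classes and is preserved by ordered sums.

Let $\mathcal C(L)$ be the complete chain of initial segments of $L$, which we call *cuts*. An interval is given by two cuts, and a nest by four. The points of $L$ correspond to pairs of consecutive cuts. Thus $\Phi$ is first-order definable over $\mathcal C(L)$ from $E,U,X$, and $\Psi$ is first-order definable from $E(U,X)$. First-order sentences over $\mathcal C(L)$ translate directly into MSO sentences over $L$.

Let $P$ be either the set of intervals, with $\trianglelefteq$ denoting inclusion, or the set of nests, with
$$(J,J')\trianglelefteq(I,I')\iff I'\subseteq J'\subseteq J\subseteq I .$$
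In both cases $P\subseteq\mathcal C(L)^d$, and $\trianglelefteq$ is the product order with some coordinates reversed. An operator $\Gamma$ on finite families $(Q_\lambda)_{\lambda\in\Lambda}$ of subsets of $P$ is *local* if whether $x\in\Gamma(Q)_\lambda$ depends only on the restriction of $Q$ to $\{y\mid y\trianglelefteq x\}$.

**Lemma 4 (local fixed points).** *From a first-order definition of $\Gamma$, possibly with relation parameters, one can compute first-order formulae with the same parameters that define its greatest fixed point $\nu$ whenever $L$ is countable and scattered, $\Gamma$ is monotone and local, and each $\nu_\lambda$ is upward closed.*

*Proof.* We first show:

(∗) Every non-empty $Y\subseteq P$ contains a $y_0$ such that $\{y\in Y\mid y\trianglelefteq y_0\}$ is downward directed.

Otherwise, below each member of $Y$ there are two members with no common lower bound in $Y$. Iterating gives a binary tree of members of $Y$. The upward closure in $\mathcal C(L)^d$ of a downward directed set, such as a branch, is a product of initial or final segments of $\mathcal C(L)$. Distinct branches have distinct upward closures, since otherwise the two nodes at which they separate would have a common lower bound in $Y$. However, induction along Hausdorff's theorem shows that $\mathcal C(L)$ is countable. Being complete, it has only countably many initial and final segments. This contradiction proves (∗).

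A *box* is the intersection of $P$ with a product of convex subsets of $\mathcal C(L)$. A convex set is determined by its infimum, its supremum, and whether it contains them. So quantification over boxes is first-order.

For a box $F$ and $T\subseteq\Lambda$, let $F_T$ be the family equal to $F$ on $T$ and empty elsewhere. Let $D^0$ be the empty family. Put $x\in D^{k+1}_\lambda$ iff there are a box $F$ and a set $T\ni\lambda$ such that $y\trianglelefteq x$ for some $y\in F$, and
$$F_T\subseteq\Gamma(D^k\cup F_T).\tag{2}$$
Each $D^k$ is first-order definable, effectively. We claim that $D^{|\Lambda|}=\nu$.

Suppose that $D^k\subseteq\nu$ and that (2) holds. Then $\nu\cup F_T\subseteq\Gamma(\nu\cup F_T)$, so $F_T\subseteq\nu$. Upward closure gives $D^{k+1}\subseteq\nu$.

Conversely, let $T(x)=\{\lambda\mid x\in\nu_\lambda\}$. We show by induction on $k$ that if $|T(x)|\le k$, then $x\in D^k_\lambda$ for all $\lambda\in T(x)$. The case $k=0$ is trivial. Let $T=T(x)$ have at most $k+1$ elements. Apply (∗) to $Y=\{y\trianglelefteq x\mid T(y)=T\}$, and let $F=\{y\in Y\mid y\trianglelefteq y_0\}$. Since $T(\cdot)$ is monotone, $F$ consists of all $y\in P$ below $y_0$ that lie in the upward closure of $F$. As $F$ is directed, it is therefore a box.

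If $y\trianglelefteq y_0$ and $y\notin F$, then $T(y)\subsetneq T$, so the induction hypothesis applies to $y$. Hence $D^k\cup F_T$ agrees with $\nu$ below $y_0$. Locality and $\nu=\Gamma(\nu)$ now give (2). ∎

**Theorem 2 (monadic definability).** *From $\phi$ one can compute MSO sentences $\mathrm{sat}_\phi$ and $\mathrm{sat}'_\phi$ such that:*

1. *for countable scattered $L$, $\phi$ is $L$-satisfiable iff $L\models\mathrm{sat}_\phi$;*
2. *$\phi$ is $\mathbb Q$-satisfiable iff $\mathbb Q\models\mathrm{sat}'_\phi$.*

*Proof.* By Theorem 1 it suffices to define $U^\circ_{m_0}$.

(1) In Definition 8 we have $I'\subseteq J_{z^*}\subseteq I_1\subseteq I$, so $\Phi_{U,X}$ is local. It preserves upward closure, because $I$ and $I'$ occur only in (M3). Consequently the upward closure $E^\uparrow$ of $E(U,X)$ satisfies $E^\uparrow\subseteq\Phi_{U,X}(E^\uparrow)$, and so equals $E(U,X)$. Lemma 4 therefore defines $E(U,X)$, uniformly in $U$ and $X$. Hence $\Psi$ is first-order definable.

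On nests whose first interval is included in $I$, the operator $\Phi_{U,X}$ consults $E$ only at such nests, and consults $U,X$ only at subintervals of $I$. The restriction of $E(U,X)$ to these nests thus depends only on $U,X$ at subintervals of $I$. So $\Psi$ is local. Its values are upward closed, because $E(U,X)$ is upward closed and a placement in an interval is a placement in any larger one. A second application of Lemma 4 defines $U^\circ$.

(2) A member of $P$ cuts $\mathbb Q$ into at most five convex pieces. Each is empty, a point, or one of the four countable dense orders. So $P$ has at most $6^5$ orbits under the automorphisms of $\mathbb Q$. For invariant $U,X$, the iterates of $\Phi_{U,X}$ from the full family are invariant and decreasing. They reach $E(U,X)$ within a computable number of steps. The iterates of $\Psi$ from the full family are then also invariant, and stabilize within a computable number of steps. Unfolding both iterations gives the sentence. ∎

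**Theorem 3 (finite basis).** *From $\phi$ one can compute a finite set $B_\phi$ of test orders such that, for every scale $L$,*
$$\phi\text{ is }L\text{-satisfiable}\iff t\hookrightarrow L\text{ for some }t\in B_\phi .$$

*Proof.* We need two standard observations.

First, "$t$ embeds into $Y$" is expressed by an MSO formula $\mathrm{emb}_t(Y)$, computable from $t$. The cases $1$ and $s+t$ are immediate. For $t\cdot\omega$, say that there is a non-empty set $Y'$ in which each $y$ has some $y'>y$ with $\mathrm{emb}_t(Y\cap[y,y'))$. The case $t\cdot\omega^*$ is dual. For $\mathbb Q$, say that $Y$ has a densely ordered subset with at least two elements. We omit $Y$ when it is the whole scale.

Second, for each $k$, every countable scattered scale is $\equiv_k$-equivalent to a term (cf. [9,17]). This follows by induction along Hausdorff's theorem. For an $\omega$-sum of terms $t_j$, colour the pair $j<l$ by the $\equiv_k$-class of $t_j+\dots+t_{l-1}$. By Ramsey's theorem the sum is equivalent to some $s+t\cdot\omega$. The case of $\omega^*$-sums is dual, and finite sums are immediate.

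Now start with $B=\emptyset$, and use Rabin's theorem to decide whether
$$\mathrm{sat}_\phi\wedge\neg\mathrm{emb}_{\mathbb Q}\wedge\bigwedge_{s\in B}\neg\mathrm{emb}_s$$
holds in some countable scale. If so, it holds in a term $t$. That is, $\phi$ is $t$-satisfiable and no member of $B$ embeds into $t$. We can find such a term by search, since both properties are decidable:

- $s\hookrightarrow t$ iff $\mathrm{emb}_t\to\mathrm{emb}_s$ holds in all countable scales;
- by Lemma 2, $\phi$ is $t$-satisfiable iff $(\mathrm{emb}_t\wedge\neg\mathrm{emb}_{\mathbb Q})\to\mathrm{sat}_\phi$ holds in all countable scales.

Add $t$ to $B$ and repeat. No term embeds into one added later, so the procedure halts by Laver's theorem. Finally, obtain $B_\phi$ by adding $\mathbb Q$ to $B$ if $\mathbb Q\models\mathrm{sat}'_\phi$. This is decidable, since $\mathbb Q$ is the only countable dense scale without endpoints.

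If a member of $B_\phi$ embeds into $L$, then $\phi$ is $L$-satisfiable by Lemma 2. Conversely, if $\phi$ is $L$-satisfiable, it is satisfiable over a countable $L_0\subseteq L$. If $L_0$ is scattered, the halting condition shows that a member of $B$ embeds into it. Otherwise $\mathbb Q\hookrightarrow L_0\hookrightarrow\mathbb Q$, so $\mathbb Q\in B_\phi$ and $\mathbb Q\hookrightarrow L$. ∎

## 5 Classification of Utility Scales

By Theorem 3, the language detects at most the test orders contained in a scale. We now show that it detects all of them. Fix a variable $q$ and put
$$\psi\lhd\chi\;:=\;\otimes_1(q\wedge\mathsf F\chi)\wedge\Diamond(\neg q\wedge\mathsf F\psi).$$
This describes an obligation whose fulfilment leads to $\chi$ and whose violation may lead to $\psi$. Let $\mathrm{Rec}(\psi):=\psi\wedge\Box\mathsf G(p\to\psi)$, where $p$ is chosen fresh at each use below. Define:
$$\theta_1=\top,\qquad
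\theta_{s+t}=\begin{cases}\theta_s\lhd((\top\lhd\top)\lhd\theta_t)&\text{if $s$ has a maximum and $t$ a minimum,}\\ \theta_s\lhd\theta_t&\text{otherwise,}\end{cases}$$
$$\theta_{t\cdot\omega}=\mathrm{Rec}(\theta_{t+t}\lhd p),\qquad\theta_{t\cdot\omega^*}=\mathrm{Rec}(p\lhd\theta_{t+t}),\qquad\theta_{\mathbb Q}=\mathrm{Rec}(p\lhd p).$$

**Theorem 4 (test formulae).** *For every test order $t$ and scale $L$, the formula $\theta_t$ is $L$-satisfiable iff $t\hookrightarrow L$.*

*Proof.* ($\Rightarrow$) Say that $v$ is *ahead of* $w$ if $wR_\Box w'R_{\mathsf G}v$ for some $w'$. By (T6) this relation is transitive and implies $\mathrm{rng}(v)\subseteq\mathrm{rng}(w)$. We claim:

(†) If $w\models\psi\lhd\chi$, then $|\mathrm{rng}(w)|\ge2$, and there are $x\models\psi$ and $y\models\chi$ ahead of $w$ with $\mathrm{rng}(x)\le\mathrm{rng}(y)$.

Take $w_1\models\neg q\wedge\mathsf F\psi$ at the moment of $w$, lying in the choice $K$ and the state $S$ for agent 1. There is a choice $K'\succ K$ included in $\|q\wedge\mathsf F\chi\|$. Strictness gives two utilities. Choose $w_2\in K'\cap S$, and let $x$ and $y$ witness $\mathsf F\psi$ at $w_1$ and $\mathsf F\chi$ at $w_2$. By (T6) and (C3), $\mathrm{rng}(x)\subseteq u[K\cap S]$ and $\mathrm{rng}(y)\subseteq u[K'\cap S]$. This proves (†).

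We show by induction that $w\models\theta_t$ implies $t\hookrightarrow\mathrm{rng}(w)$. The case $1$ is trivial.

*Case $s+t$.* By (†) there are copies $Y\le Y'$ of $s$ and $t$. They can meet only if $s$ has a maximum and $t$ a minimum. In that case the subformula $\top\lhd\top$ supplies $a<b$ with $Y\le\{a,b\}\le Y'$. So $Y<Y'$ in either case.

*Case $t\cdot\omega$.* Every $p$-world ahead of $w$ satisfies $\theta_{t+t}\lhd p$. Iterating (†) gives copies $Y_0\le Y_1\le\cdots$ of $t+t$. Their lower halves are strictly increasing, and so form a copy of $t\cdot\omega$. The case $t\cdot\omega^*$ is dual.

*Case $\mathbb Q$.* Three rounds of (†) give eight $p$-worlds ahead of $w$, with ranges $Y_1\le\dots\le Y_8$. Each satisfies $p\lhd p$, so each range has at least two elements, and $Y_1<Y_3<Y_5$. Choose a point of $Y_3$ and repeat inside $Y_1$ and $Y_5$. The chosen points form a copy of $\mathbb Q$.

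($\Leftarrow$) By Lemma 2 it suffices to give a $t$-model. We use rooted trees of moments with a designated set of branches covering the tree. Worlds are pairs of a moment and a designated branch through it. Agent 1 chooses the next moment, the other agents have a single choice, and $R_{[Ag]}=R_{[1]}$. For each term $t$ we build a model $M_t$ whose set of utilities is $t$ and in which $\theta_t$ holds throughout the root. The model $M_1$ is a single infinite branch.

Suppose $M,M'$ have utility sets $Y\le Y'$ with $|Y\cup Y'|\ge2$, and satisfy $\mathsf H$-free formulae $\psi,\chi$ throughout their roots. *Join* them by a new root, at which $q$ holds exactly on the branches of $M'$. The choice leading to $M'$ strictly dominates the other, so $\psi\lhd\chi$ holds throughout the new root.

For $s+t$, join $M_s$ and $M_t$ in the way prescribed by $\theta_{s+t}$. When $\top\lhd\top$ is needed, use the join of two single branches with utilities $\max s$ and $\min t$.

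For $t\cdot\omega\cong(t+t)\cdot\omega$, take moments $r_0,r_1,\dots$, and make $p$ true exactly at these. At $r_k$, the $\neg q$-choice leads to a copy of $M_{t+t}$ using the $k$-th summand, and the $q$-choice leads to $r_{k+1}$. Designate only the branches coming from the copies of $M_{t+t}$. Then $\theta_{t+t}\lhd p$ holds throughout each $r_k$. The case $t\cdot\omega^*$ is dual.

For $\mathbb Q$, take the binary tree and designate the eventually zero branches. Embed their lexicographic order into $\mathbb Q$ to obtain utilities. Make $p$ true everywhere, and make $q$ true where the next digit is 1. Then $p\lhd p$ holds everywhere. ∎

The *spectrum* $\mathrm{Sp}(\mathcal K)$ of a class of scales is the set of test orders that embed into some member of $\mathcal K$.

**Theorem 5 (classification and decidability).** *Let $n\ge2$, and let $\mathcal K,\mathcal K'$ be arbitrary classes of scales.*

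1. *$\mathrm{Log}(\mathcal K)\subseteq\mathrm{Log}(\mathcal K')$ iff $\mathrm{Sp}(\mathcal K')\subseteq\mathrm{Sp}(\mathcal K)$. The spectra are exactly the sets of test orders that are downward closed under $\hookrightarrow$.*
2. *$\mathrm{Log}(\mathcal K)$ is decidable.*
3. *There are exactly $\aleph_0$ logics of the form $\mathrm{Log}(\mathcal K)$.*

*Proof.* By Theorem 3,
$$\phi\in\mathrm{Log}(\mathcal K)\iff B_{\neg\phi}\cap\mathrm{Sp}(\mathcal K)=\emptyset.\tag{3}$$
This gives the right-to-left direction of item 1. Conversely, if $t\in\mathrm{Sp}(\mathcal K')\setminus\mathrm{Sp}(\mathcal K)$, then $\neg\theta_t\in\mathrm{Log}(\mathcal K)\setminus\mathrm{Log}(\mathcal K')$ by Theorem 4. Spectra are downward closed, and a downward closed set of test orders is its own spectrum.

By Laver's theorem, the complement of $\mathrm{Sp}(\mathcal K)$ is the upward closure of a finite set $F$ of test orders. By (3), $\phi\in\mathrm{Log}(\mathcal K)$ iff every member of $B_{\neg\phi}$ contains a copy of a member of $F$. This is decidable, which proves item 2.

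There are only countably many sets $F$. The finite scales have pairwise distinct spectra, so there are infinitely many logics. This proves item 3. ∎

The decision procedure is uniform in $F$. We do not claim that $F$ can be computed from an arbitrary description of $\mathcal K$.

**Consequences for Familiar Scales.** By (†) and the join construction, $(\top\lhd\top)\lhd(\top\lhd\top)$ is satisfiable exactly over scales with at least three values. It says that violable obligations remain after compliance and may remain after violation, so it expresses the difficulty with two values noted in [3]. Theorem 5 locates all further distinctions of this kind.

- *Finite scales.* Each additional value strictly weakens the logic. From $B_\phi$ one can decide whether finitely many values suffice for $\phi$, and if so compute the least number.
- *Rewards and penalties.* The logics of $\mathbb N$ and $-\mathbb N$ are incomparable. In particular $\theta_{1\cdot\omega^*}$, which describes an unending sequence of possible CTD obligations, is satisfiable over $-\mathbb N$ but not over $\mathbb N$. The logic of $\mathbb Z$ is strictly included in the intersection of the two, as the test order $\omega^*+\omega$ shows.
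- *Ordinals.* The well-ordered test orders are the non-zero ordinals below $\omega^\omega$. Hence ordinals $0<\alpha<\beta$ have the same logic iff $\alpha\ge\omega^\omega$.
- *Lexicographic scales.* Every term embeds into some lexicographic power $\mathbb Z^k$. So the logic of all scattered scales is the logic of finitely many lexicographically ranked integer criteria.

## 6 Conclusion and Future Work

For two or more agents on relational frames, the temporal deontic STIT logic of a class of linear scales records exactly which test orders embed into its members. Each formula has a computable finite basis of test orders, and each of the resulting logics is decidable.

Three matters remain open. Our proofs of Lemma 3 and Theorem 1 use a second agent, so we leave the single-agent case unsettled. We also do not treat the semantics in which every maximal chain of moments must be a history (see [5] for a comparison of temporal STIT semantics). Last, our argument gives no complexity bound and no Hilbert-style axiomatization.

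## References

1. Beckmann, A., Goldstern, M., Preining, N.: Continuous Fraïssé conjecture. Order 25 (2008)
2. van Berkel, K.: A Logical Analysis of Normative Reasoning: Agency, Action, and Argumentation. Dissertation, TU Wien (2023)
3. van Berkel, K., Lyon, T.: A neutral temporal deontic STIT logic. In: LORI 2019, LNCS 11813, 340–354 (2019)
4. Carapelle, C., Kartzow, A., Lohrey, M.: Satisfiability of CTL* with constraints. In: CONCUR (2013)
5. Ciuni, R., Lorini, E.: Comparing semantics for temporal STIT logic. Logique et Analyse 61
6. Fine, K.: The logics containing S4.3. Z. Math. Logik Grundlagen Math. 17 (1971)
7. Gurevich, Y., Shelah, S.: Random models and the Gödel case of the decision problem. J. Symb. Log. 48 (1983)
8. Horty, J.F.: Agency and Deontic Logic. Oxford University Press (2001)
9. Läuchli, H., Leonard, J.: On the elementary theory of linear order. Fund. Math. 59 (1966)
10. Laver, R.: On Fraïssé's order type conjecture. Ann. Math. 93 (1971)
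11. Lorini, E.: Temporal STIT logic and its application to normative reasoning. J. Appl. Non-Class. Log. 23 (2013)
12. Lyon, T.S., van Berkel, K.: Proof theory and decision procedures for deontic STIT logics. arXiv:2402.03148 (2024)
13. Marx, M., Mikulás, S., Reynolds, M.: The mosaic method for temporal logics. In: TABLEAUX (2000)
14. Murakami, Y.: Utilitarian deontic logic. In: Advances in Modal Logic 5 (2004)
15. Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Trans. Amer. Math. Soc. 141 (1969)
16. Rosenstein, J.G.: Linear Orderings. Academic Press (1982)
17. Shelah, S.: The monadic theory of order. Ann. Math. 102 (1975)

## A Proofs

### Proof of Lemma 3 (finite tables)

We work inside the moment of $w$.

*Stable choices.* Write $K\sqsubseteq K'$ if $K=K'$ or $K\preceq K'$. The word "above" refers to $\sqsubseteq$. The *kind* of a choice records the set of types in it and whether it is undominated. Call $K$ *stable* if every kind occurring above $K$ occurs above every $K'\sqsupseteq K$. As there are finitely many kinds, each choice has a stable choice above it. Every choice above a stable one is stable.

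For $\otimes_i\psi\in\Sigma$ we have:

**(a)** $\otimes_i\psi$ holds iff every stable choice of $i$ is included in $\|\psi\|$.

Indeed, assume the right-hand side. A choice $K\not\subseteq\|\psi\|$ is unstable, so any stable $K'\sqsupseteq K$ is strictly above it and satisfies Definition 3. Conversely, suppose that $\otimes_i\psi$ holds and that $K\not\subseteq\|\psi\|$ is stable. Then all choices above some $K'\succ K$ are included in $\|\psi\|$. One of them has the kind of $K$, a contradiction.

*Roles and patterns.* A *block* of agent $i$ is a pair $(K^0,K^1)$ of its choices with $K^0\sqsubseteq K^1$ and $K^1$ stable. Its *sort* is its pair of kinds. A *role* is a pair $(s,e)$, where $s$ is the sort of some block and $e\in\{0,1\}$. The *players* of $(s,e)$ are the choices $K^e$ in blocks of sort $s$. They all have the same kind, which we call the kind of the role. Every choice plays some role.

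A *pattern* $\pi$ consists of one block $(K_j^0,K_j^1)$ for each agent $j$. For $\bar e\in\{0,1\}^n$, put $\pi^{\bar e}=\bigcap_jK_j^{e_j}$, which is non-empty by (C2). For a tuple of roles $\bar r=((s_j,e_j))_j$, let $[\bar r]$ be the union of the sets $\pi^{\bar e}$ over all patterns with sorts $\bar s$. For roles of $i$, write $r\le_ir'$ if $[r,\bar r]\le[r',\bar r]$ for all tuples $\bar r$ of roles of the other agents.

Choose a set $\Pi$ of patterns as follows, where $[\bar r]_\Pi$ is the corresponding union over patterns in $\Pi$.

- **(P1)** Each $[\bar r]_\Pi$ realizes all types in $[\bar r]$, and one of these sets contains $w$.
- **(P2)** If $[\bar r]\not\le[\bar r']$, then $[\bar r]_\Pi\not\le[\bar r']_\Pi$.
- **(P3)** Suppose some block of $i$ of sort $s$ has $K^1\not\preceq K^0$. Then some $\pi\in\Pi$ whose $i$-th block has sort $s$ satisfies $\pi^{1,\bar e}\not\le\pi^{0,\bar e}$ for some $\bar e$. Here the displayed digit is that of $i$.

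Each instance requires at most two patterns. So we can take $|\Pi|\le b$ for a computable $b\ge2$.

*A random arrangement.* Compute $N_0\ge2$ with $nN_0^2b^2(1-b^{-2})^{N_0}<1$. A *name* of an agent is a pair $(s,k)$, where $s$ is one of its sorts and $k<N_0$. Assign to each $n$-tuple of names a pattern in $\Pi$ with the corresponding sorts, so that:

**(R)** Given distinct names $(s,k),(s',k')$ of $i$, and patterns $\pi,\pi'\in\Pi$ with sorts $(s,\bar s),(s',\bar s)$, some tuple of names of the other agents yields $\pi$ together with $(s,k)$, and yields $\pi'$ together with $(s',k')$.

To see that this is possible, assign the patterns independently and uniformly at random. Since $n\ge2$, the tuples $((s_j,l))_{j\ne i}$ with $l<N_0$ give $N_0$ independent trials for each instance of (R). Each succeeds with probability at least $b^{-2}$. There are at most $nN_0^2b^2$ instances, so with positive probability all hold. In particular, each name of $i$ of sort $s$ occurs with every pattern in $\Pi$ whose $i$-th block has sort $s$.

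Let $C_i$ consist of the triples $(s,k,e)$, with name $(s,k)$ and role $(s,e)$. For $\bar x\in\prod_jC_j$, let $\gamma(\bar x)=\pi^{\bar e}$, where $\pi$ is assigned to the names in $\bar x$ and $\bar e$ lists the last components. Define
$$x\preceq_ix'\iff\gamma(x,\bar y)\le\gamma(x',\bar y)\text{ for all }\bar y\in\textstyle\prod_{j\ne i}C_j .$$
From (R), together with (P1) and (P2) respectively, we obtain:

**(b)** The types in $\bigcup_{\bar y}\gamma(x,\bar y)$ are exactly the types in any player of the role of $x$.

**(c)** If $x,x'$ have different names and roles $r,r'$, then $x\preceq_ix'$ iff $r\le_ir'$.

*Undominated elements.* We next prove:

**(d)** The kinds of the roles of undominated elements of $C_i$ are exactly the kinds of stable choices of $i$.

Suppose that no stable choice has the kind of the role of $x$. Then $x=(s,k,0)$, and in every block of sort $s$ the choice $K^0$ is unstable, so $K^0\prec K^1$. Hence $x\preceq_i(s,k,1)$. The converse fails by (P3) and (R), so $x$ is dominated.

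Now let $\kappa$ be the kind of a stable choice. Put $s=(\kappa,\kappa)$, $r=(s,1)$ and $x=(s,0,1)$. The players of $r$ are exactly the stable choices of kind $\kappa$. Assuming $x\preceq_ix'$, we show $x'\preceq_ix$.

This is trivial if $x'=x$. If $x'=(s,0,0)$, fix $\bar y$. The $i$-th block of the assigned pattern has $K^0\preceq K^1$ or $K^0=K^1$. In the first case $\gamma(x',\bar y)\le\gamma(x,\bar y)$ directly. In the second case the two sets coincide, and the inequality follows from the assumption.

Otherwise $x'$ has a different name. Let $r'$ be its role. By (c) we have $r\le_ir'$, so $K\preceq K'$ for all players $K$ of $r$ and $K'$ of $r'$. Fix such a $K'$. By stability, every $K''\sqsupseteq K'$ has a player $K'''$ of $r$ above it, and then $K''\sqsubseteq K'''\preceq K'$. Thus $K'$ is undominated. Taking $K''=K'$ gives a player of $r$ equivalent to $K'$, which is therefore undominated too. Since kinds record this property, all players of $r$ are undominated. It follows that $K'\preceq K$ for all players $K$ of $r$ and $K'$ of $r'$.

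If the states $S,S'$ are formed from players of the same roles, we now have
$$K'\cap S'\le K\cap S'\le K'\cap S\le K\cap S,$$
where the middle step uses $r\le_ir'$. Hence $r'\le_ir$, and $x'\preceq_ix$ by (c). This proves (d).

*Slots.* From each $\gamma(\bar x)$, select a world of every type realized there, and select $w$ if it is present. For each failure $\gamma(\bar x)\not\le\gamma(\bar x')$, select a witnessing pair from these two sets. Then, in each $R_{[Ag]}$-class met by the selection from $\gamma(\bar x)$, select a world of every type in that class. These worlds lie in $\gamma(\bar x)$ by (C3).

The slots are the pairs $z=(\bar x,y)$ with $y$ selected from $\gamma(\bar x)$. Put $c_i(z)=x_i$, $g(z)=y$ and $\mathrm{tp}(z)=\mathrm{tp}(y)$. Let $(\bar x,y)\approx(\bar x',y')$ iff $\bar x=\bar x'$ and $yR_{[Ag]}y'$. The number of slots has a computable bound $N$, and $w$ is in the range of $g$ by (P1) and (R).

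Item 1 and the table condition for $[Ag]$ hold by construction. The conditions for $\Box$ and $[i]$ follow from (b), and the condition for $\otimes_i$ follows from (a), (b) and (d). By (1), $\mathrm{fut}(y)$ is included in the hull of $u[\gamma(\bar x)]$. Taking hulls preserves $\le$, so these intervals form a placement in $\mathrm{val}(w)$. The selected witnesses make it exact. ∎

### Proof of Theorem 1 (soundness and completeness)

($\Rightarrow$) Take an $L$-model in which $\phi$ is true somewhere. A *segment* is a triple $(h,x,y)$, where $h$ is a history and $x$ precedes $y$ in $\{-\infty\}\cup h\cup\{+\infty\}$. We admit $(h,-\infty,+\infty)$ only if $\phi$ holds somewhere on $h$. We use the conventions $\mathrm{tp}(\pm\infty)=\pm\infty$, $\mathrm{fut}(-\infty)=L$ and $\mathrm{val}(+\infty)=u[h]$, and regard $-\infty$ as its own counterpart.

The nest of the segment is $(\mathrm{fut}(x),\mathrm{val}(y))$. Its mosaic $(A,\rho)$ is defined as follows.

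- $A$ is the set of types in $R_{[Ag]}(x)$, or $\{-\infty\}$ if $x=-\infty$.
- If $y=+\infty$, then $\rho=\{(\mathrm{tp}(x),+\infty)\}$.
- Otherwise, $\rho$ consists of the pairs $(\mathrm{tp}(x'),\mathrm{tp}(y'))$, where $y'R_\Box y$ and $x'$ is the counterpart of $x$ earlier than $y'$.

Let $E^*_m$ be the set of nests of segments with mosaic $m$. Let $U^*_m$ be the set of $J$ with $(J,\{v\})\in E^*_m$ for some $v$. Let $X^*_\sigma$ be the set of intervals $\mathrm{val}(w)$ such that Lemma 3 gives the table $\sigma$ for $w$. We show that $E^*\subseteq\Phi_{U^*,X^*}(E^*)$.

Consider a segment $(h,x,y)$ and a defect $D$ of one of its links $(\mathrm{tp}(x'),\mathrm{tp}(y'))$, where $x'=x$ and $y'=y$ if $y=+\infty$. By linearity, seriality and our convention about $\phi$, some world $w'$ strictly between $x'$ and $y'$ has its type in $D$. Let $w$ be its counterpart on $h$, or $w'$ itself if $y=+\infty$. By Lemma 1, $w$ lies strictly between $x$ and $y$.

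Take $\sigma$ and $g$ from Lemma 3 for $w$, and choose $z^*$ with $g(z^*)=w$. Put $I_1=\mathrm{val}(w)$ and $J_z=\mathrm{fut}(g(z))$. Let $m_1,m_2$ be the mosaics of $(h,x,w)$ and $(h,w,y)$.

Each link of $\rho$ factors through the type of the corresponding counterpart of $w$, which for the given link is $w'$. This gives (M1). Conditions (M2) and (M3) hold by definition. The segment from $g(z)$ to $+\infty$ has mosaic $m_z$ and nest $(J_z,\{u(g(z))\})$, and $I_1\in X^*_\sigma$. This gives (M4).

Hence $E^*\subseteq E(U^*,X^*)$. With item 2 of Lemma 3, this yields $(U^*,X^*)\subseteq\Psi(U^*,X^*)$. Therefore $L\in U^*_{m_0}\subseteq U^\circ_{m_0}$.

($\Leftarrow$) We construct a model as the limit of finite rooted trees.

*Stages.* At each stage the root has one child. The leaves are called *histories*, and the other non-root nodes are *moments*. The tree carries the following data.

- Each history $h$ has a utility $u(h)$ and a type at each moment on its path. We give it $-\infty$ at the root and $+\infty$ at the leaf.
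- Each edge $e$ has a mosaic $m_e=(A_e,\rho_e)$ and a nest $(I_e,I'_e)\in E^\circ_{m_e}$. The edge at the root has $A_e=\{-\infty\}$.
- Each moment has a table, a placement $(J_z)$, and an exact placement $(J'_z,v'_z)$.
- Each edge leaving a moment has a *position* $(z,\bar k)\in Z\times(\mathbb Z/3)^n$. We call $\bar k$ *plain* if $\sum_jk_j=0$, and *exact* otherwise.

We maintain four invariants.

- **(I1)** If $h$ passes through $e$, its types at the ends of $e$ form a link in $\rho_e$, and $u(h)\in I'_e$.
- **(I2)** If $e$ enters a moment, every slot type of that moment is the second component of a link in $\rho_e$. Moreover, $I_f\subseteq I'_e$ for every edge $f$ leaving it.
- **(I3)** If $f$ has position $(z,\bar k)$, then $A_f=A_z$. Moreover, $I_f$ is $J_z$ if $\bar k$ is plain, and $J'_z$ if $\bar k$ is exact.
- **(I4)** At each moment and position $(z,\bar k)$, some history leaves with type $\mathrm{tp}(z)$. If $\bar k$ is exact, this history has utility $v'_z$.

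Since $L\in U^\circ_{m_0}$, we can start with a single edge with mosaic $m_0$ and nest $(L,\{v\})$, whose leaf has utility $v$.

*Curing a defect.* Let $h$ pass through an edge $e$ with nest $(I,I')$, and let $D$ be a defect of its link there. Since $E^\circ=\Phi_{U^\circ,X^\circ}(E^\circ)$, we obtain data satisfying (M1)–(M4). Subdivide $e$ by a new moment with table $\sigma$, placement $(J_z)$, and an exact placement witnessing $I_1\in X^\circ_\sigma$.

The earlier half of $e$ receives $m_1$ and $(I,I_1)$, and inherits the position of $e$, if any. The later half receives $m_2$, the nest $(J_{z^*},I')$ and the position $(z^*,\bar0)$. Use (M1) to give each history through $e$ a type at the new moment, with the type of $h$ in $D$.

At every position $(z,\bar k)$, attach a new leaf by an edge with mosaic $m_z$. If $\bar k$ is plain, use a nest $(J_z,\{v\})$ witnessing $J_z\in U^\circ_{m_z}$. Otherwise use $(J'_z,\{v'_z\})$. The new history takes the indicated point as its utility. This point lies in $I_1$, and by (I2) it lies in $I'_f$ for every earlier edge $f$.

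Give the new history the type $\mathrm{tp}(z)$ at the new moment, and choose its earlier types backwards. By (M2), $\mathrm{tp}(z)$ is the second component of a link in $\rho_1$. By (I3), the first component of that link is $-\infty$ or a slot type of the preceding moment. In the latter case (I2) lets us continue. All four invariants are preserved.

*The limit.* First cure (D4) on the initial edge. Then enumerate the countably many tasks that arise, so that each is eventually handled. For a history $h$ and a moment on its path, the tasks are to provide a later moment, and to provide a witness for each $\mathsf G\psi$ or $\mathsf H\psi$ in $\Sigma$ that is missing from its type there.

A later moment is obtained by curing (D3) on the last edge of $h$. For a missing $\mathsf G\psi$, consider the last moment on the path at which the type of $h$ omits $\mathsf G\psi$. Either the next node is a moment at which $h$ omits $\psi$, or the next link has the defect (D1), which we cure. The case of $\mathsf H\psi$ is symmetric.

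The worlds of the limit model are the pairs $(r,h)$, where $r$ is a moment on the path of $h$. The relation $R_{\mathsf G}$ follows the path of a fixed history, and $R_\Box$ relates worlds with the same moment. The position $(z,\bar k)$ at which $h$ leaves $r$ never changes. Let the choice of $i$ at $(r,h)$ be given by $(c_i(z),k_i)$. Let $R_{[Ag]}$ relate worlds at one moment that have equal $\bar k$ and $\approx$-equivalent slots. Utilities are those of the histories, and the valuation is read from the types.

Condition (C2) follows from (I4). Condition (T6) holds because two histories through one moment leave each earlier moment by the same edge. The remaining frame conditions are immediate. Each agent has $3|C_i|\le3N$ choices.

*Dominance.* Fix a moment. By (I1) and (I3), the utilities at position $(z,\bar k)$ lie in $J_z$ if $\bar k$ is plain, and in $J'_z$ otherwise. Since both families are placements,
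$$x\preceq_ix'\ \Longrightarrow\ (x,k)\preceq(x',k).\tag{4}$$
We also have
$$(x,k)\preceq(x',k')\ \Longrightarrow\ x\preceq_ix'.\tag{5}$$
Indeed, if $x\not\preceq_ix'$, take $i$-aligned slots over $x,x'$ with $v'_z>v'_{z'}$. As $n\ge2$, we can choose indices for the other agents whose sum is neither $-k$ nor $-k'$. Both resulting tuples are exact, so (I4) refutes $(x,k)\preceq(x',k')$.

We claim that $(x,k)$ is undominated iff $x$ is undominated in the table. If $x$ is dominated, then so is $(x,k)$, by (4) and (5).

Suppose that $x$ is undominated and $(x,k)\preceq(x',k')$. By (5), $x\preceq_ix'\preceq_ix$. If $k=k'$, then (4) gives $(x',k')\preceq(x,k)$. Otherwise, fix $\bar y\in\prod_{j\ne i}C_j$. The intervals $J_z$ for slots over $(x,\bar y)$ and $(x',\bar y)$ are all the same singleton $\{a\}$. Likewise, the corresponding $J'_z$ are all the same singleton $\{a'\}$. Choosing the other indices to sum to $-k$ gives $a\le a'$. Choosing them to sum to $-k'$ gives $a'\le a$. So in every state over $\bar y$, both choices have the constant utility $a$. As $\bar y$ was arbitrary, $(x',k')\preceq(x,k)$. This proves the claim.

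*Truth.* By induction, a formula of $\Sigma$ holds at $(r,h)$ iff it belongs to the type of $h$ at $r$. The Boolean cases are immediate. For $\mathsf G$ and $\mathsf H$, one direction follows from the link conditions at a finite stage, and the other from the completed tasks.

By (I1), (I3) and (I4), the set of types at position $(z,\bar k)$ contains $\mathrm{tp}(z)$ and is included in $A_z$. The cases $\Box$, $[i]$ and $[Ag]$ therefore follow from Definition 5. So does the case $\otimes_i$, by the claim and because there are finitely many choices.

The first step supplied a type containing $\phi$, so $\phi$ is $L$-satisfiable. ∎
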